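\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\binit}{\beta_{\mathrm{init}}}

\title{Momentum Decay on Scale-Invariant Losses:\\
A Tight Trade-off Between Warm-up Length and Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Demon} rule of Chen, Wolfe, Li and Kyrillidis gives later gradients a smaller total contribution to the weights than earlier ones. It is motivated by norm growth on scale-invariant losses. We determine how fast methods built on this principle can be on such losses, with exact gradients and without weight decay or preconditioning. We allow every method whose steps are nonnegative combinations of past negative gradients, and whose total contributions are nonincreasing after $k$ warm-up steps. The losses have bounded second and third derivatives on the sphere and are star-convex on a cap around a minimizer. From a start within $30^\circ$ of that minimizer, the best worst-case error after $T>k$ steps is $\Theta(1/((k+1)T))$. The accelerated rate $1/T^2$ therefore requires warming up for a constant fraction of training. The lower bound holds even when the coefficients are chosen with full knowledge of the loss. A momentum ramp followed by \textsc{Demon}, at a constant learning rate, attains it. For \textsc{Demon} alone, an initial momentum that gives error $O(1/T^2)$ on convex quadratics gives error $\Omega(1/\log T)$, at every learning rate, on a Rayleigh quotient in three variables.
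\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.}
Normalization layers make a loss invariant to the scale of the weights. Gradients are then orthogonal to the weights, so training increases the weight norm, and a larger norm makes later steps less effective \cite{arora}. Momentum strengthens this effect \cite{heo}. One would like a schedule that keeps the speed-up of momentum and avoids the slow-down caused by the norm.

\medskip
\noindent\textbf{Momentum decay.}
Chen et al.\ \cite{demon} propose \textsc{Demon} with this aim. They consider the total contribution of a gradient, summed over all later updates, and make it decay during training. They support the idea with extensive experiments and an identity for norm growth on scale-invariant losses. They also prove an $O(1/T)$ rate for a decreasing momentum schedule on smooth convex functions.

A nonconstant scale-invariant loss is not convex, so that rate does not cover the losses that motivate the method. It is also natural to hope for a better rate. Nesterov's method with constant momentum has decaying contributions, and it is optimal on smooth strongly convex functions. We will see that \textsc{Demon} itself reaches $O(1/T^2)$ on quadratics. \emph{How far can decaying contributions improve on $1/T$ when the loss is scale invariant?}

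\medskip
\noindent\textbf{This paper.}
We answer this question for a class $\mathcal F_L$ of smooth, locally star-convex, scale-invariant losses. We allow all methods whose steps are nonnegative combinations of past negative gradients. Gradients are exact, and there is no weight decay or preconditioning. Section~\ref{sec:prelim} gives the definitions and Table~\ref{tab:rates} lists the rates.
\begin{itemize}[leftmargin=*]
\item Without warm-up, the rate $1/T$ cannot be improved. For each $T$, one Rayleigh quotient in three variables defeats every choice of decaying contributions (Theorem~\ref{thm:zero}). This covers all nonincreasing learning rate and momentum schedules, even those tuned to the loss.
\item With $k<T$ steps of warm-up before the decay, the best worst-case error is $\Theta(L/((k+1)T))$ (Theorem~\ref{thm:warm} and Corollary~\ref{cor:ramp}). This is our main result. A speed-up by a given factor needs a warm-up of proportional length, whatever the shape of the warm-up.
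\item For \textsc{Demon} with a tuned learning rate and $(1-\binit)T\ge 51+\ln T$, scale invariance reverses the effect of the initial momentum $\binit$. The rate $1/T$ improves by the factor $1-\binit$ on quadratics and worsens by the factor $1/(1-\binit)$ on $\mathcal F_L$ (Theorem~\ref{thm:demon}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case error after $T$ steps with the best parameters. The last two rows assume $(1-\binit)T\ge 51+\ln T$. The last row assumes initial distance at most $1$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Method & Losses & Error\\
\midrule
Decaying contributions & $\mathcal F_L$ & $\Theta(L/T)$\\
Decay after $k<T$ warm-up steps & $\mathcal F_L$ & $\Theta\big(L/((k+1)T)\big)$\\
\textsc{Demon} & $\mathcal F_L$ & $\Theta\big(L/((1-\binit)T)\big)$\\
\textsc{Demon} & $L$-smooth convex quadratics & $O\big(L(1-\binit)/T\big)$\\
\bottomrule
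\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Scale-invariant losses.}
A loss $f:\mathbb R^p\setminus\{0\}\to\mathbb R$ is scale invariant if $f(c\theta)=f(\theta)$ for all $c>0$. Differentiating gives $\ip{\nabla f(\theta)}{\theta}=0$ and $\nabla^jf(c\theta)=c^{-j}\nabla^jf(\theta)$. Norms are Euclidean or operator norms. We always take $\norm{\theta_0}=1$, and write $g_t=\nabla f(\theta_t)$ and $f^*=\min f$.

The class $\mathcal F_L$ consists of the pairs $(f,\theta_0)$, in any dimension, such that:
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $f$ is scale invariant and $C^3$, with $\norm{\nabla^2f}\le L$ and $\norm{\nabla^3f}\le L$ on the unit sphere;
\item $f$ has a unit global minimizer $u$ with $\angle(\theta_0,u)\le30^\circ$;
\item $f(v)-f^*\le\ip{\nabla f(v)}{v-u}$ for every unit $v$ with $\angle(v,u)\le45^\circ$.
\end{enumerate}
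Condition (F3) is star-convexity on a cap: the usual convexity inequality, required only between a point and the minimizer. By homogeneity, the bounds in (F1) hold wherever $\norm\theta\ge1$.

The basic example is the normalized quadratic $f=\rho/2$, where
\[
\rho(\theta)=\frac{\theta^\top A\theta}{\norm\theta^2},\qquad 0\preceq A\preceq I,\qquad Au=0 .
\]
Here $-\nabla f(\theta)=(\rho\theta-A\theta)/\norm\theta^2$, and (F1) holds with an absolute constant. For unit $v$ we have $\ip{\nabla f(v)}{v-u}=\rho(v)\ip vu$, which gives (F3).

\medskip
\noindent\textbf{SGDM and \textsc{Demon}.}
We keep the name SGDM for the following recursion, although gradients are exact:
\[
\theta_{t+1}=\theta_t+d_t,\qquad d_t=\beta_td_{t-1}-\eta_tg_t,\qquad d_{-1}=0,\qquad \eta_t,\beta_t\ge0 .
\]
\textsc{Demon} uses a constant $\eta_t=\eta$ and, for a given $\binit\in[0,1)$, the momentum
\begin{equation}\label{eq:demon}
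\beta_t=\frac{\binit(1-t/T)}{1-\binit t/T}.
\end{equation}
On a scale-invariant loss, $\ip{\theta_0}{d_0}=0$ and $\ip{\theta_t}{d_t}=\beta_t(\ip{\theta_{t-1}}{d_{t-1}}+\norm{d_{t-1}}^2)$. This is the recursion behind the norm growth lemmas of \cite{heo,demon}. It gives $\ip{\theta_t}{d_t}\ge0$, so for SGDM
\begin{equation}\label{eq:outside}
\text{every point of every segment }[\theta_t,\theta_{t+1}]\text{ has norm at least }1 .
\end{equation}

\medskip
\noindent\textbf{Decaying contributions.}
A \emph{run with $k$ warm-up steps} is a sequence
\[
\theta_t=\theta_0-\sum_{s<t}w_{t,s}\,g_s,\qquad 0\le t\le T,
\]
whose scalar coefficients satisfy:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $w_{t,s}$ is nonnegative and nondecreasing in $t$;
\item $w_{t,k}\ge w_{t,k+1}\ge\dots\ge w_{t,t-1}$ for every $t>k$.
\end{enumerate}
The number $w_{t,s}$ is the total contribution of $g_s$ up to time $t$. Condition (R1) says that each step is a nonnegative combination of negative gradients. Condition (R2) is the principle behind \textsc{Demon}, with the first $k$ gradients exempt. The coefficients may depend on $T$, on the trajectory and on $f$ itself.

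An \emph{output} of a run is any convex combination of $\theta_0,\dots,\theta_T$. The last iterate, the best iterate and the Ces\`aro average are all outputs. Multiplying $f$ by a positive constant does not change its set of runs, so it suffices to prove lower bounds when $L$ is an absolute constant.

\section{The limits of decay}\label{sec:main}

\noindent\textbf{Connection to previous algorithms.}
SGDM has contributions
\begin{equation}\label{eq:contrib}
w_{t,s}=\eta_s\sum_{j=0}^{t-1-s}\beta_{s+1}\cdots\beta_{s+j}.
\end{equation}
Suppose that $(\eta_t)_{t\ge k}$ and $(\beta_t)_{t>k}$ are nonincreasing. For $s\ge k$, raising $s$ by one removes a term and increases none of the others. So (R2) holds, whatever the earlier parameters are.

The same argument applies when the learning rate multiplies the momentum buffer, which replaces $\eta_s$ by $\eta_{s+j}$ in the $j$th term. It also applies to any filter $\theta_{t+1}=\theta_t-\eta_t\sum_jh_jg_{t-j}$ with $h_j\ge0$. Such filters include the query points of Nesterov's method with constant parameters, QHM with parameters in $[0,1]$ \cite{qhm}, and AggMo \cite{aggmo}.

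\medskip
\noindent\textbf{Formal intuition.}
On a normalized quadratic, a gradient taken at loss $\rho$ and given contribution $w$ adds about $w\rho$ to the weights along $u$. After $k$ warm-up steps, the next $k$ losses can still be of order $1/k^2$, and so sum to order $1/k$. Their contributions therefore inflate the norm once they exceed order $k$. By (R2), no later gradient can have a larger contribution. This suggests that $T$ steps achieve no more than gradient flow does in time $kT$. The next two lemmas turn this into a statement about cones.

In all lower bounds, $A$ is diagonal with first entry $0$, second entry $\mu>0$ and all other entries in $[\mu,1]$. The unit vector $\theta_0$ has positive coordinates and $\theta_{0,1}^2\ge3/4$. Define the linear forms $x(v)=v_1/\theta_{0,1}$ and $y(v)=v_2/\theta_{0,2}$, and the nested convex cones
\[
\mathcal C(\tau)=\{v:\ x(v)\ge0,\ \ |x(v)-y(v)|\le\mu\tau\,x(v)\},\qquad\tau\ge0 .
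\]
Then $\theta_0\in\mathcal C(0)$, and $\tau$ measures progress in the flat second coordinate. Write $r=\norm\theta$ and $\sigma=\ip\theta{\theta_0}/r$. Our hard losses have gradients of the form
\begin{equation}\label{eq:form}
-\nabla f(\theta)=\frac{\chi}{r^2}(\rho\theta-A\theta)+\frac\xi r\Big(\theta_0-\frac\sigma r\theta\Big).
\end{equation}
The scalars $\chi\in[0,1]$ and $\xi\ge0$ depend on $\theta$, and $\xi=0$ when $\sigma\ge2/5$. For $f=\rho/2$ we have $\chi=1$ and $\xi=0$.

\begin{lemma}\label{lem:one}
Assume \eqref{eq:form}. Let $x=x(\theta)>0$ and $a=x(-\nabla f(\theta))$. Then
\begin{equation}\label{eq:a}
a\ge\frac{\chi\rho x}{r^2}+\frac{\xi}{2r}\ge0 .
\end{equation}
If also $\theta\in\mathcal C(\tau)$ and $\mu\tau\le1/2$, then
\begin{equation}\label{eq:b}
\big|(x-y)(\nabla f(\theta))\big|\le\mu(\tau a+b),\qquad\text{where } b=\frac{3\chi x}{2r^2}\le\frac2x .
\end{equation}
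\end{lemma}

\begin{proof}
We have $x/r\le1/\theta_{0,1}\le2/\sqrt3$, which gives $b\le2/x$. Put $\zeta=\sigma x/r$ and $y=y(\theta)$. From \eqref{eq:form},
\[
a=\frac{\chi\rho x}{r^2}+\frac\xi r(1-\zeta),\qquad
(x-y)(-\nabla f(\theta))=\frac{x-y}{x}\Big(\frac{\chi\rho x}{r^2}-\frac\xi r\zeta\Big)+\frac{\chi\mu y}{r^2}.
\]
If $\xi>0$, then $\sigma<2/5$, so $\zeta<1/2$ and $1-\zeta\ge\max(1/2,|\zeta|)$. This gives \eqref{eq:a}. It also shows that the large bracket is at most $a$ in absolute value. Now \eqref{eq:b} follows from $|x-y|\le\mu\tau x$ and $|y|\le3x/2$.
\end{proof}

Along a run with $k$ warm-up steps, write
\[
x_t=x(\theta_t),\qquad a_t=x(-g_t),\qquad X_t=\sum_{s=k}^{t-1}a_s .
\]
Since $x_t=1+\sum_{s<t}w_{t,s}a_s$, induction with \eqref{eq:a} and (R1) gives
\begin{equation}\label{eq:mono}
a_t\ge0,\qquad 1=x_0\le x_1\le\dots\le x_T .
\end{equation}

\begin{lemma}\label{lem:cone}
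Assume \eqref{eq:form}, and consider a run with $k$ warm-up steps. Let $k\le t_*\le T$ and $\tau_*\ge0$. Suppose that $-g_s\in\mathcal C(\tau_*)$ for all $s<t_*$, that $X_{t+1}>0$ for $t_*\le t<T$, and that
\[
\bar\tau:=\tau_*+\sum_{t=t_*}^{T-1}\frac{2}{x_tX_{t+1}}\le\frac1{2\mu}.
\]
Then every output $v$ satisfies $\rho(v)\ge\mu\theta_{0,2}^2/4$.
\end{lemma}

\begin{proof}
Let $Z_t=-\sum_{s=k}^{t-1}g_s$, so that $x(Z_t)=X_t$. For $t\ge k$, summation by parts with $w_{t,t}=0$ gives
\begin{equation}\label{eq:abel}
\theta_t=\theta_0+\sum_{s<k}w_{t,s}(-g_s)+\sum_{j=k+1}^{t}(w_{t,j-1}-w_{t,j})Z_j .
\end{equation}
All coefficients are nonnegative by (R1) and (R2).

Put $\tau_{t_*}=\tau_*$ and $\tau_{t+1}=\tau_t+2/(x_tX_{t+1})$. We claim that, for $t_*\le t\le T$, the cone $\mathcal C(\tau_t)$ contains $Z_k,\dots,Z_t$ and $\theta_0,\dots,\theta_t$. For $t=t_*$ these vectors are nonnegative combinations of $\theta_0$ and the $-g_s$ with $s<t_*$, so the claim holds. If it holds at $t<T$, then \eqref{eq:b} gives
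\[
|(x-y)(Z_{t+1})|\le\mu\tau_tX_t+\mu\Big(\tau_ta_t+\frac2{x_t}\Big)=\mu\tau_{t+1}X_{t+1}.
\]
Thus $Z_{t+1}\in\mathcal C(\tau_{t+1})$, and \eqref{eq:abel} places $\theta_{t+1}$ in the same cone.

An output $v$ therefore has $x(v)\ge1$ and $y(v)\ge x(v)/2$. All entries of $A$ except the first are at least $\mu$, so
\[
\rho(v)\ge\mu\Big(1-\frac{v_1^2}{\norm v^2}\Big)\ge\frac{\mu v_2^2}{v_1^2+v_2^2}\ge\frac{\mu\theta_{0,2}^2/4}{\theta_{0,1}^2+\theta_{0,2}^2/4}\ge\frac{\mu\theta_{0,2}^2}4 .\qedhere
\]
\end{proof}

\noindent\textbf{Lower bound without warm-up.}
The first hard instance has three variables:
\begin{equation}\label{eq:three}
f=\rho/2,\qquad A=\operatorname{diag}(0,\mu,1),\qquad\theta_0=(\sqrt6,1,1)/\sqrt8 .
\end{equation}
The start is at $30^\circ$ from the minimizer $e_1$, so the instance lies in $\mathcal F_L$ for an absolute constant $L$.

\begin{theorem}\label{thm:zero}
Let $T\ge1$ and take \eqref{eq:three} with $\mu=1/(32T)$. Every output $v$ of every run with $k=0$ satisfies $f(v)-f^*\ge1/(2048\,T)$.
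\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cone} with $t_*=\tau_*=0$. We have $x_t\ge1$ and $X_{t+1}\ge a_0=\rho(\theta_0)\ge1/8$. Hence $\bar\tau\le16T=1/(2\mu)$, and $f(v)\ge\mu/64$.
\end{proof}

\noindent\textbf{Lower bound with warm-up.}
A warm-up could remove the third coordinate of \eqref{eq:three} in one step, so we need a spectrum that keeps the loss high for $2k$ steps. There is a second difficulty. A run may go nearly orthogonal to the minimizer, where gradients of $\rho$ supply new directions but add almost nothing to $X_t$. We prevent this by changing the loss far from the start.

\begin{theorem}\label{thm:warm}
There is an absolute constant $c>0$ with the following property. For all $L>0$ and integers $0\le k<T$, there is a pair $(f,\theta_0)\in\mathcal F_L$ in dimension $2k+3$ such that every output $v$ of every run with $k$ warm-up steps satisfies
\[
f(v)-f^*\ge\frac{cL}{(k+1)T}.
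\]
\end{theorem}

\begin{proof}
\emph{Step 1: the spectrum.} Let $N=4k+2$ and $\mu=2^{-22}/((k+1)T)$. For $0\le j\le2k$, put
\[
\phi_j=\frac{(2j+1)\pi}{2N},\qquad\lambda_j=\sin^2\phi_j .
\]
Then $\mu\le N^{-2}\le\lambda_j\le1$. The $\lambda_j$ are the roots of the shifted Chebyshev polynomial $\Lambda$ of degree $2k+1$ defined by $\Lambda(\sin^2\phi)=\cos N\phi$. Since $\Lambda(0)=1$, we have $\sum_j1/\lambda_j=-\Lambda'(0)=N^2/2$. Set
\[
A=\operatorname{diag}(0,\mu,\lambda_0,\dots,\lambda_{2k}),\qquad
\theta_0=\Big(\sqrt{\tfrac{63}{64}},\sqrt{\tfrac1{128}},z_0,\dots,z_{2k}\Big),\qquad z_j=\frac1{8N\sqrt{\lambda_j}} .
\]
Then $\sum_jz_j^2=1/128$. So $\norm{\theta_0}=1$, and the part of $\theta_0$ orthogonal to $e_1$ has norm $1/8$.

Let $\mathcal K=\{P(A)\theta_0:\deg P\le2k\}$ and $\delta=1/(256N^2)$. We claim that every $v\in\mathcal K$ satisfies
\begin{equation}\label{eq:krylov}
v^\top Av\ge\delta\norm v^2,\qquad |x(v)-y(v)|\le23\mu\norm v/\delta .
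\end{equation}

Write $v=P(A)\theta_0$. Let $\ell_j$ be the Lagrange basis at the nodes $\lambda_j$. Differentiating the definition of $\Lambda$ gives $|\Lambda'(\lambda_j)|=N/(2\sin\phi_j\cos\phi_j)$. For $\lambda\in\{0,\mu\}$ we have $|\lambda-\lambda_i|\le\lambda_i$ for every $i$, so
\[
|\ell_j(\lambda)|\le|\ell_j(0)|=\frac1{\lambda_j|\Lambda'(\lambda_j)|}=\frac{2\cot\phi_j}N\le\frac4{(2j+1)\pi}.
\]
Thus $\sum_j\ell_j(\lambda)^2\le2$, and by Cauchy--Schwarz both $P(0)^2$ and $P(\mu)^2$ are at most
\[
2\sum_jP(\lambda_j)^2=128N^2\sum_j\lambda_jz_j^2P(\lambda_j)^2\le128N^2\,v^\top Av .
\]
Also $\sum_jz_j^2P(\lambda_j)^2\le N^2v^\top Av$. Hence $\norm v^2\le129N^2v^\top Av$, which proves the first inequality in \eqref{eq:krylov}.

For the second, write $P(\lambda)=P(0)+\lambda Q(\lambda)$ and $v'=Q(A)\theta_0\in\mathcal K$. The first inequality gives
\[
\delta\norm{v'}\le\norm{Av'}=\norm{v-P(0)\theta_0}\le(1+1/\theta_{0,1})\norm v .
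\]
Therefore $|x(v)-y(v)|=\mu|Q(\mu)|\le\mu\sqrt{128}\,\norm{v'}\le23\mu\norm v/\delta$.

\smallskip
\emph{Step 2: the loss.} Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/3,\infty)$. Let $\Pi(\sigma)=C\max(2/5-\sigma,0)^4$. Choose the absolute constant $C$ so that $\Pi\ge1$ and $-\Pi'\ge2+\frac12\max\chi'$ on $(-\infty,1/3]$. Define
\[
f=\tfrac12\chi(\sigma)\rho+\Pi(\sigma).
\]
Its gradient has the form \eqref{eq:form}, with $\xi=-\Pi'(\sigma)-\frac12\chi'(\sigma)\rho$. Here $\xi\ge2$ for $\sigma\le1/3$, $\xi\ge0$ everywhere, and $\xi=0$ for $\sigma\ge2/5$.

The first three derivatives of $\rho$ and $\sigma$ are bounded on the unit sphere by absolute constants. So (F1) holds with an absolute constant $L_0$. Within $45^\circ$ of $e_1$ we have $\sigma\ge\theta_{0,1}/\sqrt2-1/8>2/5$, so $f=\rho/2$ there. Since $f\ge0=f(e_1)$, conditions (F2) and (F3) hold with $u=e_1$.

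\smallskip
\emph{Step 3: the early gradients.} Fix a run. Call step $s$ \emph{active} if $\chi(\sigma(\theta_s))>0$. At an active step, $1/4<\sigma(\theta_s)\le x_s/\norm{\theta_s}+1/8$, so
\begin{equation}\label{eq:active}
\norm{\theta_s}\le8x_s .
\end{equation}
If at least $k+1$ of the steps $k,\dots,T-1$ are active, let $t_*-1$ be the $(k+1)$st of them. Otherwise let $t_*=T$. In both cases, at most $2k$ active steps precede any $s<t_*$. By \eqref{eq:form}, only active steps multiply a vector by $A$. Hence $\theta_s\in\mathcal K$ for all $s<t_*$.

Let $\tau_*=186/\delta$. Since $1/\delta\le4096(k+1)^2$ and $k+1\le T$,
\begin{equation}\label{eq:budget}
\tau_*+\frac{128\,T}{(k+1)\delta}\le4096\cdot314\,(k+1)T\le\frac1{2\mu}.
\end{equation}
We show by induction that $-g_s\in\mathcal C(\tau_*)$ for $s<t_*$.

Suppose $s$ is active. Then \eqref{eq:krylov} and \eqref{eq:active} give $\theta_s\in\mathcal C(184/\delta)$ and $\rho(\theta_s)\ge\delta$. By \eqref{eq:a}, the term $b$ in \eqref{eq:b} is at most $3a_s/(2\delta)$. Thus $-g_s\in\mathcal C(\tau_*)$.

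Suppose $s$ is not active. Then $\theta_s\in\mathcal C(\tau_*)$ by the induction hypothesis and (R1), and $b=0$ in \eqref{eq:b}. Again $-g_s\in\mathcal C(\tau_*)$.

\smallskip
\emph{Step 4: the remaining gradients.} Every active $s<t_*$ satisfies $x_sa_s\ge\delta/64$. Indeed, if $\sigma(\theta_s)\ge1/3$, then $\chi=1$ and \eqref{eq:a} gives $x_sa_s\ge\rho(\theta_s)x_s^2/\norm{\theta_s}^2\ge\delta/64$. Otherwise $\xi\ge2$, and \eqref{eq:a} gives $x_sa_s\ge x_s/\norm{\theta_s}\ge1/8$.

If $t_*\le t<T$, there are $k+1$ such steps in $[k,t_*)$. So \eqref{eq:mono} yields
\[
x_tX_{t+1}\ge\sum_{s=k}^tx_sa_s\ge\frac{(k+1)\delta}{64}.
\]
By \eqref{eq:budget}, Lemma~\ref{lem:cone} applies, and every output has $\rho(v)\ge\mu/512$. Either $\sigma(v)\ge1/3$ and $f(v)\ge\rho(v)/2$, or $f(v)\ge1$. In both cases $f(v)\ge2^{-32}/((k+1)T)$. Multiplying $f$ by $L/L_0$ completes the proof.
\end{proof}

\noindent\textbf{Convergence analysis.}
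Scheduling the momentum alone is enough to match Theorem~\ref{thm:warm}. Following the idea of \cite{demon}, we specify the schedule through a profile of total contributions. If $W_{t-1}=1+\beta_tW_t$ and $W_{T-1}=1$, then \eqref{eq:contrib} gives $w_{T,t}=\eta W_t$.

\begin{theorem}\label{thm:upper}
Let $W_0,\dots,W_{T-1}\ge1$ satisfy $|W_t-W_{t-1}|\le1/50$. Run SGDM with the constant learning rate $\eta=1/(8LW_0^2)$ and with $\beta_t=(W_{t-1}-1)/W_t$ for $t\ge1$. Then every $(f,\theta_0)\in\mathcal F_L$ satisfies
\[
f(\theta_T)-f^*\le\frac{32LW_0^2}{\sum_{t<T}W_t}.
\]
\end{theorem}

\begin{proof}
Set $W_{-1}=W_0$ and $W_T=W_{T-1}$. This defines $\beta_0$, $\beta_T$ and $d_T$ without changing $\theta_0,\dots,\theta_T$. All $\beta_t$ lie in $[0,1)$. Let $\epsilon=1/50$ and $\alpha=\eta L\le1/8$. Put $\theta^\star=Ru$ with $R=2/\sqrt3$, and define
\[
F_t=\eta(f(\theta_t)-f^*),\qquad D_t=\norm{d_t}^2,\qquad U_t=\tfrac12\norm{\theta_t-\theta^\star}^2 .
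\]
We use only four facts about the loss.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{The second and third derivatives have norm at most $L$ on each segment $[\theta_t,\theta_{t+1}]$.} This follows from \eqref{eq:outside}.
\item \emph{$\eta^2\norm{g_t}^2\le2\alpha F_t$.} The segment from $\theta_t$ to $\theta_t-g_t/L$ avoids the open unit ball, so $f^*\le f(\theta_t)-\norm{g_t}^2/(2L)$.
\item \emph{$U_0\le1/6$ and $F_0\le\alpha/6$.} First, $2U_0\le1+R^2-2R\cos30^\circ=1/3$. Second, the segment from $u$ to $\theta_0/\ip{\theta_0}u$ is tangent to the sphere and has length at most $1/\sqrt3$, and $\nabla f(u)=0$.
\item \emph{If $U_t\le1/4$, then $\eta\ip{g_t}{\theta_t-\theta^\star}\ge F_t/2$.} In this case $v=\theta_t/\norm{\theta_t}$ is within $45^\circ$ of $u$, and $\norm{\theta_t}\le2R$. Apply (F3) to the identity $\ip{g_t}{\theta_t-\theta^\star}=(R/\norm{\theta_t})\ip{\nabla f(v)}{v-u}$.
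\end{enumerate}

\emph{Step 1: energy.} Let
\[
K_t=\beta_t\ip{d_{t-1}}{d_t}=D_t+\eta\ip{g_t}{d_t},\qquad E_t=F_t+\frac{K_t}{1+\beta_t}.
\]
By (ii), $|K_t-D_t|\le D_t/2+\alpha F_t$. Hence
\begin{equation}\label{eq:equiv}
\tfrac12F_t+\tfrac14D_t\le E_t\le2F_t+2D_t .
\end{equation}
Write $\varphi(s)=\eta f(\theta_t+sd_t)$ and $\beta=\beta_{t+1}$. Then $K_t=D_t+\varphi'(0)$ and $K_{t+1}=\beta^2D_t-\beta\varphi'(1)$, so
\[
\frac{K_{t+1}-K_t}{1+\beta}=-(1-\beta)D_t-\frac{\varphi'(0)+\varphi'(1)}2+\frac{1-\beta}{2(1+\beta)}\big(\varphi'(1)-\varphi'(0)\big).
\]
By (i), $|\varphi'(1)-\varphi'(0)|\le\alpha D_t$. By (i) and the trapezoid rule, $(\varphi'(0)+\varphi'(1))/2$ differs from $F_{t+1}-F_t$ by at most $\alpha\norm{d_t}^3/12$. Therefore
\[
E_{t+1}-E_t\le-(1-\beta_{t+1})\Big(1-\frac\alpha2\Big)D_t+\frac\alpha{12}\norm{d_t}^3+|\beta_{t+1}-\beta_t|\,\frac{D_t+D_{t-1}}2 .
\]
The two numbers
\[
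W_t(1-\beta_t)=1+W_t-W_{t-1},\qquad W_t(1-\beta_{t+1})=1+\beta_{t+1}(W_{t+1}-W_t)
\]
lie in $[1-\epsilon,1+\epsilon]$. Also $(1-\epsilon)(1-\alpha/2)-\alpha/12-\epsilon\ge7/8$. It follows that
\begin{equation}\label{eq:energy}
E_{t+1}-E_t\le\frac1{W_t}\Big(-\frac78D_t+\epsilon D_{t-1}\Big)\qquad\text{whenever }W_t^2D_t\le1 .
\end{equation}

\emph{Step 2: distance.} Let $H_t=U_t+(W_{t-1}-1)\ip{\theta_t-\theta^\star}{d_{t-1}}$. Expanding and using $W_{t-1}-1=\beta_tW_t$ gives
\begin{equation}\label{eq:H}
H_{t+1}-H_t=\big(W_t-\tfrac12\big)D_t-\eta W_t\ip{g_t}{\theta_t-\theta^\star}.
\end{equation}
We also have
\begin{equation}\label{eq:Hlower}
H_{t+1}\ge W_tU_{t+1}-(W_t-1)U_t,\qquad H_{t+1}\ge-\tfrac12W_t^2D_t .
\end{equation}
The first bound uses $\ip{\theta_{t+1}-\theta^\star}{d_t}\ge U_{t+1}-U_t$. The second follows by completing the square.

\emph{Step 3: induction.} Let $\omega_t=4W_0^2+\frac14\sum_{s<t}W_s$ and $V_t=\omega_tE_t+H_t$. Since $W_{s+1}^2-W_s^2\le3\epsilon W_s\le W_s/16$, we have $\omega_t\ge4W_t^2$. We prove that, for $0\le t\le T$,
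\begin{equation}\label{eq:ind}
V_t\le\tfrac14,\qquad U_t\le\tfrac14,\qquad\omega_tE_t\le\tfrac12 .
\end{equation}
At $t=0$, fact (iii) gives $\omega_0E_0=4W_0^2F_0\le1/12$ and $H_0=U_0\le1/6$.

Suppose \eqref{eq:ind} holds at all $s\le t$, where $t<T$. For these $s$, \eqref{eq:equiv} gives $W_s^2D_s\le\omega_sE_s\le1/2$, so \eqref{eq:energy} applies. Put $\gamma_s=\omega_{s+1}/W_s\ge4W_s$. By \eqref{eq:equiv}, \eqref{eq:energy}, \eqref{eq:H} and (iv),
\begin{align*}
V_{s+1}-V_s&=\omega_{s+1}(E_{s+1}-E_s)+\tfrac14W_sE_s+H_{s+1}-H_s\\
&\le\gamma_s\big(-\tfrac78D_s+\epsilon D_{s-1}\big)+\tfrac12W_s(F_s+D_s)+W_sD_s-\tfrac12W_sF_s\\
&\le-\tfrac12\gamma_sD_s+\epsilon\gamma_sD_{s-1}.
\end{align*}
For $s\ge1$ we have $\gamma_s\le(1+\epsilon)\gamma_{s-1}+\frac14\le2\gamma_{s-1}$. Summing over $s\le t$, with $D_{-1}=0$, therefore gives $V_{t+1}\le V_0\le1/4$.

Since $E_{t+1}\ge0$, we get $H_{t+1}\le1/4$. The first bound in \eqref{eq:Hlower} then gives $U_{t+1}\le1/4$. The second gives $\omega_{t+1}E_{t+1}\le\frac14+\frac12W_t^2D_t\le\frac12$. This proves \eqref{eq:ind}.

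Finally, $F_T\le2E_T\le1/\omega_T\le4/\sum_{t<T}W_t$. Dividing by $\eta$ gives the theorem.
\end{proof}

\begin{corollary}\label{cor:ramp}
For all $0\le k<T$, there is a momentum schedule depending only on $k$ and $T$ such that SGDM with $\eta=1/(8L)$ is a run with $k$ warm-up steps, and every $(f,\theta_0)\in\mathcal F_L$ satisfies
\[
f(\theta_T)-f^*\le\frac{9600\,L}{(k+1)T}.
\]
The schedule is $\beta_t=(t-1)/(t+50)$ for $1\le t\le\lfloor k/2\rfloor$, followed by the \textsc{Demon} rule \eqref{eq:demon}.
\end{corollary}

\begin{proof}
Let $j=\lfloor k/2\rfloor$. If $j=0$, take $W_t=1$, which is \eqref{eq:demon} with $\binit=0$. Otherwise put $\epsilon'=j/(50(T-1-j))\le1/50$ and
\[
W_t=1+t/50\quad(t\le j),\qquad W_t=1+\epsilon'(T-1-t)\quad(t\ge j).
\]
For $t\le j$ this gives the stated ramp. For $t>j$ it gives $\beta_t/(1-\beta_t)=\epsilon'(T-t)/(1-\epsilon')$, which is \eqref{eq:demon} with $\binit/(1-\binit)=\epsilon'T/(1-\epsilon')$. These momenta decrease, so (R2) holds by \eqref{eq:contrib}. In both cases
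\[
\sum_{t<T}W_t=T+\frac{j(T-1)}{100}\ge T\Big(1+\frac j{150}\Big)\ge\frac{(k+1)T}{300},
\]
and Theorem~\ref{thm:upper} applies with $W_0=1$.
\end{proof}

\noindent\textbf{Practical suggestions.}
For normalized weights, the results suggest raising the cumulative momentum $\beta/(1-\beta)$ linearly from zero before \textsc{Demon} lowers it, and scaling the ramp with the training budget. The bounds are worst-case statements with unoptimized constants, and we have not tested the schedule on networks.

\section{Related work}

Arora, Li and Lyu \cite{arora} show that norm growth lets gradient descent approach stationarity on scale-invariant weights at any learning rate. Heo et al.\ \cite{heo} identify the extra growth caused by momentum, compare it with gradient descent under an assumption of equal update norms, and counter it by projection. The idea that this growth slows training is theirs. We turn it into a lower bound on the error that survives all tuning. Li and Arora \cite{liarora} show that weight decay is equivalent to an exponentially increasing learning rate. That schedule violates (R2), and our bounds do not cover weight decay.

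The closest results on the need for warm-up assume that curvature grows with the suboptimality. In that setting, Liu et al.\ \cite{liu} prove a lower bound for gradient descent with nonincreasing learning rates, and Alimisis et al.\ \cite{alimisis} prove lower bounds for a constant learning rate. Theorem~\ref{thm:warm} has uniformly bounded curvature on the sphere, covers momentum, and quantifies the length of the warm-up. Warm-up is studied empirically in \cite{kalra,kosson}, and Topollai and Choromanska \cite{topollai} fit a scaling law for its duration. Increasing momentum schedules appear in \cite{sutskever,ferbach}. We know of no earlier matching bounds for the convergence rate in terms of warm-up length.

Obstructions to acceleration are known on convex functions for time-invariant methods \cite{arjevani}, for heavy ball with constant parameters \cite{goujaud}, and for heavy ball with predetermined schedules \cite{mazhang}. In those results the parameters are fixed before the function is chosen. Here the loss is chosen first, and the methods ruled out include Nesterov's method with constant momentum.

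Several tools in the proofs are borrowed. The first inequality in \eqref{eq:krylov} is a Chebyshev lower bound for Krylov spaces of the classical kind \cite{nemirovski,kw}. Modifying a hard function to penalize distant queries follows the spirit of \cite{carmon}. Theorem~\ref{thm:upper} adapts the Lyapunov arguments of \cite{su,ghadimi}. Related energies for heavy ball appear in \cite{orvieto} for quadratics and in \cite{verlet} for Lipschitz Hessians, and the trapezoid estimate is used in \cite{marumo}. The reversal identity in the next section is an instance of H-duality \cite{hdual}.

\section{\textsc{Demon} and effective learning rate}

Chen et al.\ observe empirically that \textsc{Demon} differs from gradient descent at the effective learning rate $\eta/(1-\beta_t)$. If momentum only rescaled the learning rate, one would expect retuning $\eta$ to undo a change in $\binit$. The next theorem shows that it does not, and that the direction of the effect depends on scale invariance.

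\begin{theorem}\label{thm:demon}
Let $T\ge1$, $\binit\in[0,1)$ and $S=(1-\binit)T+1+\ln T$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item On the instance \eqref{eq:three} with $\mu=2^{-19}/S$, for every $\eta>0$, every output $v$ of \textsc{Demon} satisfies $f(v)-f^*\ge2^{-25}/S$.
\item If $(1-\binit)T\ge51$, there is an $\eta$ such that \textsc{Demon} satisfies $f(\theta_T)-f^*\le64L/((1-\binit)T)$ on all of $\mathcal F_L$.
\item If $(1-\binit)T\ge51$, there is an $\eta$ such that \textsc{Demon} satisfies $q(\theta_T)\le200L(1-\binit)\norm{\theta_0}^2/T$ on every quadratic $q(\theta)=\frac12\theta^\top A\theta$ with $0\preceq A\preceq LI$, from every $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $m=\lceil\frac14\min(T,1/(1-\binit))\rceil$. For $t<m$, \eqref{eq:demon} gives $1-\beta_t\le2(1-\binit)$. Hence $\beta_1\cdots\beta_{m-1}\ge1-2(1-\binit)(m-1)\ge1/2$.

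Fix $1\le t<T$. Put $\ell=\min(t,m)$ and $n=\min(\ell,\lceil1/(4\sqrt\eta)\rceil)$. By \eqref{eq:contrib}, $w_{t,s}\ge\eta(\ell-s)/2$ for $s<\ell$. By \eqref{eq:outside}, all gradients have norm at most $1$. So for $s<n$ we have $\norm{\theta_s-\theta_0}\le\eta s(s+1)/2\le\eta s^2\le1/16$, and therefore
\[
a_s=\frac{\rho(\theta_s)x_s}{\norm{\theta_s}^2}\ge\frac{\theta_{s,3}^2}{\norm{\theta_s}^4}\ge\frac{(1/\sqrt8-1/16)^2}{(17/16)^4}\ge\frac1{16}.
\]
It follows that $X_{t+1}\ge n/16$ and $x_t\ge1+\eta n\ell/64$. Either $n=\ell$ or $\eta n^2\ge1/16$, and in both cases $x_tX_{t+1}\ge2^{-14}\ell$.

Now apply Lemma~\ref{lem:cone} with $k=t_*=\tau_*=0$. Since $x_0X_1\ge1/8$ and $T/m\le4S$,
\[
\bar\tau\le16+2^{15}\sum_{t=1}^{T-1}\Big(\frac1t+\frac1m\Big)\le16+5\cdot2^{15}S\le\frac1{2\mu}.
\]
Thus $f(v)\ge\mu/64$.

In (b) and (c), the case $\binit=0$ is handled by the profile $W_t=1$ in the arguments below. Otherwise put $\nu=T(1-\binit)/\binit\ge51$, so that $\beta_t=(T-t)/(T-t+\nu)$.

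(b) This schedule has the profile $W_t=1+(T-1-t)/(\nu+1)$. It satisfies $W_0\le1/(1-\binit)$ and $\sum_{t<T}W_t\ge TW_0/2$. Theorem~\ref{thm:upper} gives the claim.

(c) Let $M$ be the $T\times T$ lower bidiagonal matrix with unit diagonal and subdiagonal $\sqrt{\beta_1},\dots,\sqrt{\beta_{T-1}}$. On an eigenspace of $A$ with eigenvalue $\lambda$, the iterate is $P_t\theta_0$, where
\[
P_0=1,\qquad P_1=1-\eta\lambda,\qquad P_{t+1}=(1+\beta_t-\eta\lambda)P_t-\beta_tP_{t-1}.
\]
This is the recursion for the leading minors of $MM^\top-\eta\lambda I$, so $P_T=\det(MM^\top-\eta\lambda I)$. Reversing the momenta replaces $MM^\top$ by $M^\top M$ with its indices reversed, which has the same spectrum. Hence $\theta_T$ is unchanged if we use the increasing schedule $\beta_{T-t}=t/(t+\nu)$.

That schedule has the profile $W_t=1+(t+1)/(\nu-1)$, with $W_0\le1.02$ and
\[
\sum_{t<T}W_t\ge T+\frac{T^2}{2\nu}\ge\frac{T}{2(1-\binit)}.
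\]
By homogeneity we may assume $\norm{\theta_0}^2=1/3$. Facts (i)--(iv) in the proof of Theorem~\ref{thm:upper} then hold for $q$ with $\theta^\star=0$. That proof gives $q(\theta_T)\le64(1.02)^2L(1-\binit)/T$, which implies the claim.
\end{proof}

For $T\ge51$ and $\binit=1-51/T$, part (c) gives error $O(1/T^2)$ on quadratics. With the same momentum schedule, part (a) gives error $\Omega(1/\log T)$ on a normalized quadratic, at every learning rate.

\section{Conclusion}

On smooth, locally star-convex, scale-invariant losses, runs whose contributions decay after $k$ warm-up steps have optimal worst-case error $\Theta(L/((k+1)T))$. Decay alone cannot improve on $1/T$, and reaching $1/T^2$ takes a warm-up of length $\Omega(T)$. A momentum ramp followed by \textsc{Demon} is optimal up to constants for every $k$. Our bounds do not cover weight decay, renormalization of the weights or Adam, and the upper bounds need exact gradients. The corresponding trade-offs in those settings remain open.

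\end{document}
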